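# Consistent Averages of Inconsistent Models in Nonparametric Instrumental Variables Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how much the best weighted average of series two-stage least squares (2SLS) estimators can improve on the best single one. For nested least squares regressions, the gain in risk is at most a factor of two. We show that with instruments it can be the difference between consistency and inconsistency. We study two identified designs. The first has a uniform instrument, a linear first stage with normal errors, and polynomial series. The second has an analytic density and cosine series. In both, the best model in a slowly growing candidate set is inconsistent for almost every structural function drawn from a Gaussian series prior. Under a sector condition on the 2SLS projections and a bound on ill-posedness, which both designs satisfy, explicit nonnegative weights give consistency for every square integrable structural function. In the cosine design, the best worst-case loss that averaging can attain with slowly growing candidate sets, over a Sobolev ball of integer order $s$, is of order $(\log n)^{-2s(1-2\theta/\pi)}$, where $\theta$ is the half-angle of the sector. In that design, a convex criterion that requires only $s$ attains this rate.

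Keywords: Ill-posed inverse problem, Model averaging, Model selection, Nonparametric instrumental variables, Summability

JEL Classification: C14, C26, C52.

## 1 Introduction

Series 2SLS is the simplest way to estimate a nonlinear structural function when the regressor is endogenous. Its user must choose the number $J$ of terms for the regressor and the number $K$ of terms for the instrument. Liu and Tao (2016) treat each pair $(J,K)$ as a model. They propose one Mallows-type criterion for selecting a model and another for averaging the models with nonnegative weights. The first is judged against the infeasible best model and the second against the infeasible best average. In their simulations, averaging even beats the best model. This paper asks how far apart the two benchmarks can be.

We work with the model

$$y_i=g(x_i)+e_i,\qquad \mathrm E(e_i|z_i)=0,\qquad \mathrm E(e_i^2|z_i)\le\sigma^2<\infty. \tag{1.1}$$

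When $x_i=z_i$, the candidates are nested least squares fits, and averaging can at most halve the risk of the best one. We show that the instrumental variables (IV) problem is different, in three steps.

First, every candidate can fail. Suppose that $x=z+u$, with $z$ uniform and $u$ an independent normal variable, and that both series are polynomial. For almost every $g$ under a Gaussian series prior, the smallest loss in a slowly growing candidate set stays bounded away from zero. The same holds in a design with cosine series, where an explicit analytic $g$ also exhibits the failure (Theorem 1).

Second, an average of the same candidates succeeds. Under a sector condition and a bound on ill-posedness, one sequence of nonrandom weights is consistent for every square integrable $g$ (Theorem 2). Both designs satisfy these conditions. For the analytic example, the ratio of the two benchmarks grows at least as a power of $n$.

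Third, in the cosine design and for slowly growing candidate sets, we find the exact worst-case rate of averaging over Sobolev balls. Its exponent depends on the angle of the sector (Theorem 3). Data-driven weights attain this rate when the order of smoothness is known (Theorem 4).

The explanation is that population 2SLS fits are partial sums of a nonorthogonal series, which may diverge. Selecting a model means choosing one partial sum. Averaging means applying a summation method, and such a method can recover $g$ from a divergent series.

Several literatures bear on these results. Following Hansen's (2007) work on Mallows averaging, Peng and Yang (2022), Xu and Zhang (2025), and G. Cui and Yang (2026) compare the two benchmarks for nested least squares. Xu and Zhang (2025, Theorem 1) obtain the factor of two, and B. Cui and Yang (2026, Proposition 2) give a sharp version before turning to non-nested regressions. Kuersteiner and Okui (2010) average first stages to estimate a finite-dimensional parameter. We know of no earlier theoretical comparison of the two benchmarks for nonparametric IV.

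Convergence rates for series 2SLS usually rest on a stability condition that limits the amplification of approximation error; see Blundell, Chen, and Kristensen (2007), Chen and Christensen (2018), and Chen, Christensen, and Kankanala (2025). Seidman (1980) shows that least squares projection can diverge in ill-posed problems, and Kindermann (2016) studies conditions for its convergence. Compactness constraints and penalties are known remedies (Newey and Powell, 2003; Chen and Pouzo, 2012). Our contribution is to show that convex weights on the unmodified estimators can suffice, and to determine how well they can do.

The tools come from analysis. Our explicit example is a version of Runge's (1901). Summing a power series outside its disc of convergence is classical (Hardy, 1949). Our weights adapt Lidskii's (1962) summation of eigenfunction expansions of non-self-adjoint operators, and we bound them with an inequality of Crouzeix and Palencia (2017). The lower bound is a variant of the Bernstein–Walsh argument (Ransford, 1995).

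Section 2 sets up the candidates and the two designs. Section 3 treats selection, Section 4 treats averaging, and Section 5 concludes. The Appendix contains the proofs.

**Notation:** The symbol $\|\cdot\|$ denotes the $L^2$ norm of a function, the Euclidean norm of a vector, or the induced operator norm. The Frobenius norm is $\|\cdot\|_F$, and $\|f\|_n^2=n^{-1}\sum_i f(x_i)^2$. We identify a function with its vector of sample values when convenient.

## 2 Nonparametric IV Model and Approximating Models

Let $p_1,p_2,\dots$ be an orthonormal basis of $L^2(x)$, and let $q_1,q_2,\dots$ be orthonormal in $L^2(z)$. Write $p^J$ and $q^K$ for the vectors of the first $J$ and $K$ functions, $V_J$ and $W_K$ for their spans, and $V=\bigcup_J V_J$. Let $Tf(z)=\mathrm E(f(x)|z)$, and let $\Pi_K$ be the orthogonal projection onto $W_K$.

A model is a pair $m=(J,K)$ with $1\le J\le K$. Let $\mathcal X_m$ have rows $p^J(x_i)'$, and let $\mathcal P_K$ project onto the sample values of the first $K$ instruments. The 2SLS estimator is

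$$\hat g_m=\hat D_my,\qquad \hat D_mv=p^J(\cdot)'(\mathcal X_m'\mathcal P_K\mathcal X_m)^-\mathcal X_m'\mathcal P_Kv .$$

Let $\mathcal M_n$ be a finite nonrandom set of models and $\mathcal H_n$ the simplex of weights on it. Put $\hat D(w)=\sum_m w_m\hat D_m$ and $\hat g(w)=\hat D(w)y$. As in Liu and Tao (2016), the losses are

$$L_n(m)=\|g-\hat g_m\|_n^2,\qquad L_n(w)=\|g-\hat g(w)\|_n^2 .$$

We study them in probability, since just-identified 2SLS need not have moments.

Let $\rho_m\le1$ be the smallest singular value of $\Gamma_m=\mathrm E(p^J(x)q^K(z)')$. When $\rho_m>0$, the population version of 2SLS is

$$D_mf=\operatorname*{argmin}_{h\in V_J}\|\Pi_KT(f-h)\|,$$

and $\|D_m\|\le\rho_m^{-1}$. Put $D(w)=\sum_m w_mD_m$. We write $\rho_J$ and $D_J$ when $m=(J,J)$. Finally, let

$$\zeta_K=\max\Big\{\sup_z\|q^K(z)\|,\ (\mathrm E\|p^K(x)\|^4)^{1/4}\Big\}\ge\sqrt K .$$

**Assumption 1.** *(i) The observations are i.i.d. and satisfy (1.1) with $g\in L^2(x)$. (ii) $\rho_J>0$ and $\zeta_J<\infty$ for every $J$.*

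Under this assumption, $D_Jf$ is the unique $h\in V_J$ with $\Pi_JT(f-h)=0$. Hence $D_JD_L=D_LD_J=D_J$ for $J\le L$. The increments

$$\Delta_J=D_J-D_{J-1},\qquad D_0=0,$$

are therefore rank-one projections with $\Delta_J\Delta_L=0$ for $J\ne L$. The just-identified population fits are the partial sums of $\sum_J\Delta_Jg$.

We use two designs. Neither restricts $e$ beyond (1.1), so the regressor may be endogenous.

**Design G (Gaussian first stage).** The instrument is uniform on $[-d,d]$ for some $d>0$, and $x=z+u$, where $u\sim N(0,1)$ is independent of $z$. Both $V_J$ and $W_J$ consist of the polynomials of degree less than $J$.

**Design C (cosine series).** Fix $c,r>0$ with $c+r<1$. The instrument is uniform on $[0,\pi]$. Given $z$, the density of $x$ on $[0,\pi]$ is

$$\frac{1-|\omega|^2}{2\pi}\left(\frac1{|e^{ix}-\omega|^2}+\frac1{|e^{-ix}-\omega|^2}\right),\qquad \omega=c+re^{iz}.$$

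Both $V_J$ and $W_J$ are spanned by $\cos(j\,\cdot)$ for $0\le j<J$.

The density in Design C is positive and analytic. Setting $c=0$ would give the standard severely ill-posed model, with cosine singular functions and singular values $r^j$. Our results hold however small $c>0$ is. In the variables $\cos x$ and $\cos z$, both sieves are polynomial.

Lemmas 2 and 3 show that both designs satisfy Assumption 1(ii) and $TV_J=W_J$. It follows that

$$D_{(J,K)}=D_J\quad\text{and}\quad\rho_{(J,K)}=\rho_J\qquad\text{for all }K\ge J. \tag{2.1}$$

Thus the first stage of every model is correctly specified, and extra instruments do not change the population fit.

## 3 Model Selection

Let $\bar J$ and $\bar K$ be the largest values of $J$ and $K$ in $\mathcal M_n$, and define

$$\bar\rho=\min_{m\in\mathcal M_n}\rho_m,\qquad \eta_n=\frac{\zeta_{\bar K}^2}{\bar\rho\sqrt n}.$$

**Assumption 2.** *$\bar J\to\infty$ and $\eta_n\to0$.*

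Assumption 2 says that the first stage of every candidate can be estimated accurately relative to its smallest singular value. In Design C with $K=O(J)$, it differs from Assumption 4(i) of Liu and Tao (2016) by at most a power of $\log n$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*(i) In Design C, let*

$$g(x)=\operatorname{Re}\frac1{1+(e^{ix}-c)^2}. \tag{3.1}$$

*There is an $\epsilon>0$ such that, with probability approaching one,*

$$L_n(m)\ge\epsilon\,\frac{(1+c)^{2J}}{J+1}\qquad\text{for all }m=(J,K)\in\mathcal M_n.$$

*(ii) In either design, suppose also that $\eta_n/\bar\rho\to0$. Fix $g_0\in L^2(x)$ and a square summable sequence $t_j$ with $\inf_j t_j\exp(j^{1/3})>0$. Let $g=g_0+\sum_j t_j\xi_jp_j$, where the $\xi_j$ are independent standard normal variables. For almost every realization of $g$, there is an $\epsilon>0$ such that*

$$P\Big(\min_{m\in\mathcal M_n}L_n(m)\ge\epsilon\Big)\to1.$$

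The theorem concerns the infeasible best model, so it applies to every selection rule on these candidate sets. Part (ii) shows that an arbitrarily small random perturbation of any $g_0$ produces the failure. The cause is bias, which diverges as terms are added.

## 4 Model Averaging

### 4.1 Weights and Consistency

Given numbers $0<\nu_1\le\nu_2\le\cdots$, define on $V$ the operator

$$\mathcal N=\sum_J\nu_J\Delta_J .$$

The sum is finite on each $V_L$. In least squares regression the $\Delta_J$ are orthogonal, so $\langle\mathcal Nf,f\rangle$ is real and positive even for complex $f\ne0$. We require only that it lie in a sector $\Sigma_\theta=\{\xi\in\mathbb C\setminus\{0\}:|\arg\xi|\le\theta\}$.

**Assumption 3.** *There are numbers $\nu_J$ as above and constants $a,b>0$ and $\theta\in(0,\pi/2)$, with $a\theta<\pi/2$, such that:*

*(i) $\max(\rho_J^{-1},\zeta_J)\le\exp(b\nu_J^a)$ for all $J$.*

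*(ii) For some inner product $\langle\cdot,\cdot\rangle_*$ on the complexification of $V$, whose norm is equivalent to $\|\cdot\|$, we have $\langle\mathcal Nf,f\rangle_*\in\Sigma_\theta$ for all $f\ne0$.*

Assumption 3 involves only the sieves and the law of $(x,z)$. It allows $\|D_J\|$ to grow exponentially. By Lemma 2, Design C satisfies it with

$$\nu_J=J,\qquad a=1,\qquad\theta=\arcsin c.$$

By Lemma 3, Design G satisfies it for any $a\in(1/2,1]$ and any $\theta\in(0,\pi/2)$, with $\nu_J=J(J-1)+\nu_1$ and $\nu_1$ large.

To construct the weights, put

$$\kappa=\frac\pi{2\theta},\quad \alpha=\frac1a-\frac1\kappa>0,\quad \ell=\frac{\log n}{16b},\quad \lambda=\frac{\ell^{\alpha}}{(8b+4)^{1/\kappa}},\quad N=\max\{J:\nu_J^a\le\ell\}.$$

We take $n$ large enough that $N\ge2$. For an integer $s\ge0$, let $k=\max(1,\lceil s/\kappa\rceil)$ and

$$\gamma_J=\varphi_k\big((\nu_J/\lambda)^\kappa\big),\qquad \varphi_k(t)=e^{-t}\sum_{j=0}^{k-1}\frac{t^j}{j!}.$$

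Define $w^{(s)}$ on the models $(J,J)$, $J\le N$, by

$$w_1=1-\gamma_2,\qquad w_J=\gamma_J-\gamma_{J+1}\quad(1<J<N),\qquad w_N=\gamma_N. \tag{4.1}$$

Since $\varphi_k$ is the survival function of a gamma distribution, these weights are nonnegative and sum to one.

We measure smoothness by $\|g\|_{(s)}=\inf\liminf_{j}\|\mathcal N^sf_j\|$, where the infimum is over sequences $f_j\in V$ that converge to $g$ in $L^2(x)$.

**Theorem 2.** *Suppose Assumptions 1 and 3 hold.*

*(i) For every $g\in L^2(x)$, $L_n(w^{(0)})\xrightarrow{p}0$.*

*(ii) If $\|g\|_{(s)}<\infty$ for an integer $s\ge1$, then $L_n(w^{(s)})=O_p\big((\log n)^{-2s\alpha}\big)$.*

*(iii) Suppose that $\|g\|_{(s)}\le(As)^{s/a}$ for some $A$ and all $s\ge1$. For every sufficiently small $\epsilon>0$, the choice $s=\lfloor\epsilon\log n\rfloor$ gives $L_n(w^{(s)})=O_p(n^{-2\epsilon})$.*

Part (i) needs no smoothness, and its weights do not depend on $g$. Its proof shows that $D(w^{(0)})g\to g$. Since $Tg=0$ forces $D_Jg=0$ for all $J$, this also proves that both designs are identified.

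In both designs, the candidate set $\mathcal M_n^*=\{(J,K):J\le K\le N\}$ has $\eta_n/\bar\rho\le n^{-1/4}$. Theorems 1 and 2 therefore apply to the same candidates. Lemma 2 shows that (3.1) meets the condition in Theorem 2(iii), which gives the following comparison.

**Corollary 1.** *Suppose Assumption 1(i) holds and $\mathcal M_n=\mathcal M_n^*$. In either design, for almost every $g$ in Theorem 1(ii),*

$$\frac{\inf_{w\in\mathcal H_n}L_n(w)}{\min_{m\in\mathcal M_n}L_n(m)}\xrightarrow{p}0 .$$

*For the function (3.1) in Design C, this ratio is $O_p(n^{-\epsilon})$ for some $\epsilon>0$.*

### 4.2 Sharpness of the Rate

In Design C, consider the Sobolev ball

$$\mathcal S_s=\Big\{\textstyle\sum_{j\ge0}f_j\cos(jx):\ \sum_{j\ge0}(j+1)^{2s}f_j^2\le1\Big\}.$$

By Lemma 2, $\|\cdot\|_{(s)}$ is bounded on $\mathcal S_s$. The proof of Theorem 2(ii) then gives the rate $(\log n)^{-2s\alpha}$ uniformly on this ball, with

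$$\alpha=1-\frac2\pi\arcsin c. \tag{4.2}$$

The next result shows that no other weights improve the exponent, even if they depend on $g$ and on the sample.

**Theorem 3.** *In Design C, let $s\ge1$ be an integer. Suppose Assumptions 1 and 2 hold and $\eta_n/\bar\rho=O(n^{-\epsilon_0})$ for some $\epsilon_0>0$. There are an $\epsilon>0$ and functions $g_n\in\mathcal S_s$ such that, when $g=g_n$,*

$$P\Big(\inf_{w\in\mathcal H_n}L_n(w)\ge\epsilon(\log n)^{-2s\alpha}\Big)\to1,$$

*with $\alpha$ given by (4.2).*

The reduced exponent is a cost specific to averaging. To see this, suppose that $r>c$ and that both are known. Expanding (B.1) around zero expresses the $j$th cosine coefficient of $g$ as $\mathrm E(y\,b_j(z))$, where

$$|b_j|\le2\sum_{l\ge j}\binom lj c^{l-j}r^{-l}=2r(r-c)^{-j-1}.$$

Estimating the first $\epsilon\log n$ coefficients by sample means, with $\epsilon$ small, gives integrated risk $O((\log n)^{-2s})$ on $\mathcal S_s$.

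### 4.3 Implementation

The weights (4.1) depend on constants of the design. In Design C this dependence can be removed. Following the worst-case-bias approach to linear estimation (Donoho, 1994), let $\hat w$ minimize

$$C_n(w)=\sup_{f\in\mathcal S_s}\|f-\hat D(w)f\|_n+\sqrt{\bar K/n}\ \|\hat D(w)\|$$

over $\mathcal H_n$. Here $\hat D(w)$ is viewed as the $n\times n$ matrix that maps responses to fitted values. The first term equals $n^{-1/2}\|(I-\hat D(w))\mathbb K^{1/2}\|$, where

$$\mathbb K_{il}=\sum_{j\ge0}(j+1)^{-2s}\cos(jx_i)\cos(jx_l).$$

The criterion is therefore observable and convex in $w$.

**Theorem 4.** *In Design C, suppose Assumption 1 holds and $g\in R\,\mathcal S_s$ for some $R<\infty$ and some integer $s\ge1$. Suppose that, for large $n$, $\bar K\le\sqrt n$ and $\mathcal M_n$ contains $(J,J)$ for all $J\le N$. Then $L_n(\hat w)=O_p\big((\log n)^{-2s\alpha}\big)$, with $\alpha$ given by (4.2).*

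One admissible choice is the set of all pairs with $J\le K\le(\log n)^2$. The procedure then requires $s$, but not $c$, $r$, $R$, or $\sigma^2$.

## 5 Conclusion

Among nested regressions, averaging improves on selection by at most a constant factor. Among series 2SLS estimators, it can also sum a divergent sequence of approximations. In two designs it is consistent although the best model in a slowly growing candidate set is not. In the cosine design, its worst-case rate over such sets is determined by the angle of a sector.

The negative results do not cover candidate sets that violate the stated growth conditions. We have not analyzed the Mallows weights of Liu and Tao (2016), and we do not know whether their Gaussian copula simulation design satisfies Assumption 3. Adaptation to unknown smoothness also remains to be studied.

## Appendix

Appendix A proves the theorems, using three lemmas proved in Appendix B. The letter $C$ denotes a positive constant that may change between uses and does not depend on $n$, $m$, or $w$. We write $a_n\asymp b_n$ if $C^{-1}b_n\le a_n\le Cb_n$.

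## A Proofs of main results

**Proof of Theorem 1:** For (i), we use the notation of Lemma 2. The generating function of $g$ is $F(\omega)=1/(1+(\omega-c)^2)$. Its poles $c\pm i$ lie outside the closed unit disc, so $|F|$ is bounded above and away from zero on that disc. The generating function of $g-D_Jg$ is the Taylor remainder

$$\big(-(\omega-c)^2\big)^{\lceil J/2\rceil}F(\omega).$$

Hence $\|g-D_Jg\|\asymp M_J$ and $\|T(g-D_Jg)\|\le Cr^J$. Lemma 2 gives $M_J\ge1$ and $\rho_J^{-1}\le CM_Jr^{-J}$. Therefore

$$\|D_Jg\|+\rho_J^{-1}\|T(g-D_Jg)\|\le CM_J.$$

By (2.1) and Lemma 1(ii), $\max_m\|\hat g_m-D_Jg\|/M_J=O_p(\eta_n)=o_p(1)$. Lemma 1(iv) then gives $L_n(m)\ge C^{-1}M_J^2$ for all $m$, with probability approaching one. The claim follows from $M_J^2\ge(1+c)^{2J}/(J+1)$.

For (ii), condition on every $\xi_j$ except $\xi_{J+1}$. The event $\|g-D_Jg\|\le J$ confines $\xi_{J+1}$ to an interval of length at most

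$$\frac{2J}{t_{J+1}\|p_{J+1}-D_Jp_{J+1}\|}.$$

By Lemmas 2 and 3, the norm in the denominator is at least $\exp(\sqrt J/C)$ for large $J$. These lengths are therefore summable. By the Borel–Cantelli lemma, $\|g-D_Jg\|\to\infty$ almost surely. Almost surely $g\notin V$ as well, so $\inf_J\|g-D_Jg\|>0$. For any such $g$, the claim follows from (2.1) and Lemma 1(iii) and (iv). ■

**Proof of Theorem 2:** Write $w=w^{(s)}$. We first prove that

$$\|g-D(w)g\|\le C\left\{\frac{\lambda^{-s}\|g\|_{(s)}}{(k-1)!}+2^ke^{-2\ell}\|g\|\right\}, \tag{A.1}$$

with $C$ independent of $s$ and $g$. By (4.1), $D(w)=\Delta_1+\sum_{J=2}^N\gamma_J\Delta_J$. For $f\in V_L$, it follows that

$$f-D(w)f=(I-\Delta_1)\sum_J(1-\gamma_J)\Delta_Jf+\sum_{J>N}\gamma_J\Delta_Jf. \tag{A.2}$$

Consider the first sum. For $\operatorname{Re}t\ge0$, the identity

$$1-\varphi_k(t)=\frac1{(k-1)!}\int_0^t v^{k-1}e^{-v}\,dv$$

gives $|1-\varphi_k(t)|\le|t|^k/k!$. We also have $\varphi_k(t)=\varphi_{k-1}(t)+e^{-t}t^{k-1}/(k-1)!$, with $\varphi_0=0$, and so $|1-\varphi_k(t)|\le2|t|^{k-1}/(k-1)!$. Use the first bound for $|t|\le1$ and the second for $|t|>1$. Since $k-1\le s/\kappa\le k$, we obtain

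$$|1-\varphi_k(t)|\le\frac{2|t|^{s/\kappa}}{(k-1)!}.$$

The function $\phi(\xi)=\xi^{-s}\{1-\varphi_k((\xi/\lambda)^\kappa)\}$ is holomorphic in the right half-plane. For $\xi\in\Sigma_\theta$, the number $(\xi/\lambda)^\kappa$ has nonnegative real part, because $\kappa\theta=\pi/2$. Hence $|\phi|\le2\lambda^{-s}/(k-1)!$ on $\Sigma_\theta$.

Crouzeix and Palencia (2017) prove the following inequality. Let $B$ be an operator on a finite-dimensional complex inner product space, with numerical range $W(B)=\{\langle Bv,v\rangle:\|v\|=1\}$. If $\phi$ is holomorphic near $W(B)$, then

$$\|\phi(B)\|\le(1+\sqrt2)\sup_{W(B)}|\phi|.$$

We apply this to the restriction of $\mathcal N$ to the complexification of $V_L$, with inner product $\langle\cdot,\cdot\rangle_*$. Its numerical range is a compact subset of $\Sigma_\theta$, and $\phi(\mathcal N)=\sum_{J\le L}\phi(\nu_J)\Delta_J$. By equivalence of the norms,

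$$\Big\|\sum_J(1-\gamma_J)\Delta_Jf\Big\|=\|\phi(\mathcal N)\mathcal N^sf\|\le\frac{C\lambda^{-s}}{(k-1)!}\|\mathcal N^sf\|,$$

where $C$ does not depend on $L$.

Next consider the second sum in (A.2). For $J>N$ we have $\nu_J^a>\ell$. Since $\kappa>a$,

$$(\nu_J/\lambda)^\kappa=(8b+4)\,\nu_J^a\,(\nu_J^a/\ell)^{\kappa/a-1}\ge(8b+4)\nu_J^a .$$

Chernoff's bound gives $\varphi_k(t)\le2^ke^{-t/2}$ for $t\ge0$. Assumption 3(i) gives $\|\Delta_J\|\le2\exp(b\nu_J^a)$ and $\exp(b\nu_J^a)\ge\sqrt J$. Therefore

$$\gamma_J\|\Delta_J\|\le2^{k+1}\exp\{-(3b+2)\nu_J^a\}\le2^{k+1}e^{-2\ell}J^{-3/2}.$$

Summing over $J>N$ and letting $f$ tend to $g$ in $L^2(x)$ proves (A.1).

For the models $(J,J)$ with $J\le N$, we have $\eta_n/\bar\rho\le e^{4b\ell}/\sqrt n=n^{-1/4}$. The distance from $g$ to $V_N$ is at most $\|g-D(w)g\|$. Lemma 1(iii) and (iv) thus give

$$L_n(w)^{1/2}=O_p\big(\|g-D(w)g\|+n^{-1/4}\big). \tag{A.3}$$

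For (i), inequality (A.1) with $s=0$ shows that the operators $D(w)$ are uniformly bounded. They converge to the identity on $V$, because $N\to\infty$ and $\gamma_J\to1$ for each $J$. Since $V$ is dense, $D(w)g\to g$ for every $g$, and (A.3) applies.

Part (ii) follows from (A.1), (A.3), and $\lambda\asymp(\log n)^\alpha$.

For (iii), note that $s/\kappa\le k\le s$ and $(k-1)!\ge k^ke^{-2k}\ge C^{-s}s^{s/\kappa}$. The first term in braces in (A.1) is then at most $\{C(s/\ell)^\alpha\}^s$. For small $\epsilon$, both this term and $2^ke^{-2\ell}$ are at most $e^{-s}=O(n^{-\epsilon})$. Taking $\epsilon\le1/4$ and using (A.3) completes the proof. ■

**Proof of Theorem 3:** Let $\theta=\arcsin c$, $\delta=\bar J^{-\alpha}$, and $\omega_*=c+i(\cos\theta+\delta)$. Then $|\omega_*|^2-1\asymp\delta$. Let $g_n$ have generating function

$$F_n(\omega)=\frac{\epsilon_1\delta^{s+1/2}}{(\omega-\omega_*)(\omega-\bar\omega_*)}=\frac{\epsilon_1\delta^{s+1/2}}{(\omega-c)^2+(\cos\theta+\delta)^2}.$$

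Its coefficients are real. By partial fractions, the $j$th is at most $C\epsilon_1\delta^{s+1/2}|\omega_*|^{-j}$ in absolute value. Thus $g_n\in\mathcal S_s$ for a small fixed $\epsilon_1>0$.

By Lemma 2 and (2.1), the generating function of $g_n-D(w)g_n$ is $F_nG$, where

$$G(\omega)=\sum_{m=(J,K)}w_m\left(-\frac{(\omega-c)^2}{(\cos\theta+\delta)^2}\right)^{\lceil J/2\rceil}.$$

This polynomial has degree at most $\bar J+1$ and satisfies $G(\omega_*)=1$. Because the weights are real, $|G|$ is invariant under the reflection $\omega\mapsto2c-\bar\omega$, which fixes $\omega_*$.

Let $\Omega$ be the complement in the Riemann sphere of the two closed unit discs centered at $0$ and $2c$. Their boundary circles meet at $c\pm i\cos\theta$. At these points $\Omega$ has corners of angle $\pi-2\theta=\alpha\pi$. The Möbius map

$$v(\omega)=\frac{\omega-c-i\cos\theta}{\omega-c+i\cos\theta}$$

therefore sends $\Omega$ onto the sector $|\arg v|<\alpha\pi/2$, and it sends $\infty$ to $1$. It follows that

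$$\psi=\frac{1-v^{1/\alpha}}{1+v^{1/\alpha}}$$

maps $\Omega$ conformally onto the unit disc, with $\psi(\infty)=0$. Since $v(\omega_*)=\delta/(\delta+2\cos\theta)$, we have $\psi(\omega_*)\ge1-C/\bar J$.

The function $G\psi^{\bar J+1}$ is holomorphic on $\Omega$, including at infinity, and continuous on its closure. Its modulus on $\partial\Omega$ is $|G|$. Let $\mu$ be the harmonic measure of $\Omega$ at $\omega_*$. Subharmonicity gives, for large $n$,

$$C^{-1}\le\psi(\omega_*)^{2\bar J+2}\le\int_{\partial\Omega}|G|^2\,d\mu .$$

By reflection, the two arcs of $\partial\Omega$ contribute equally. Harmonic measure increases with the domain, so on the arc that lies in the unit circle, $\mu$ is dominated by the Poisson measure of the exterior of the unit disc. Consequently,

$$C^{-1}\le\frac{|\omega_*|^2-1}{\pi}\int_{|\omega|=1}\frac{|G(\omega)|^2}{|\omega-\omega_*|^2}\,|d\omega|\le C\delta^{-2s}\int_{|\omega|=1}|F_nG|^2\,|d\omega| .$$

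We conclude that $\|g_n-D(w)g_n\|\ge C^{-1}\delta^s$ for every $w\in\mathcal H_n$.

It remains to pass to the sample. Lemma 2 gives $\bar\rho^{-1}\ge C^{-1}r^{-\bar J}$, so Assumption 2 implies $\bar J=O(\log n)$. By Lemma 1(iii),

$$\sup_{w\in\mathcal H_n}\|\hat g(w)-D(w)g_n\|=O_p(n^{-\epsilon_0})=o_p(\delta^s).$$

The distance from $g_n$ to $V_{\bar K}$ is at most $C\delta^s|\omega_*|^{-\bar K}$. This is $o(\delta^s)$, because $\delta\bar K\ge\bar J^{1-\alpha}\to\infty$. Lemma 1(iv) gives $\inf_wL_n(w)\ge C^{-1}\bar J^{-2s\alpha}$ with probability approaching one, which proves the theorem. ■

**Proof of Theorem 4:** The instrument spaces are nested, so $\hat D(w)=\hat D(w)\mathcal P_{\bar K}$. By (1.1), $\mathrm E\|\mathcal P_{\bar K}e\|_n^2\le\sigma^2\bar K/n$. Hence, simultaneously for all $w$,

$$L_n(w)^{1/2}\le\|g-\hat D(w)g\|_n+\|\hat D(w)\|\,\|\mathcal P_{\bar K}e\|_n\le O_p(1)\,C_n(w).$$

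It suffices to show that $C_n(w)=O_p((\log n)^{-s\alpha})$ at $w=w^{(s)}$.

We apply Lemma 1 to the subfamily $\{(J,J):J\le N\}$. There $\rho_J^{-1}$ and $\zeta_N$ are at most $n^{1/16}$. By part (i) of the lemma, the second term of $C_n(w)$ is $O_p(n^{-3/16})$.

For the first term, the Cauchy–Schwarz inequality gives

$$\sup_{f\in\mathcal S_s}S_n(f)^2\le\sum_{j\ge0}(j+1)^{-2}S_n(\cos(j\,\cdot))^2=O_p(\zeta_N^2/n).$$

Lemma 1(i) and (ii) then yield $\sup_{f\in\mathcal S_s}\|\hat D(w)f-D(w)f\|_n=O_p(n^{-1/4})$.

Let $U_{jl}$ be the sample mean of $\cos(jx)\cos(lx)$ minus its expectation. Again by the Cauchy–Schwarz inequality,

$$\sup_{h\in\mathcal S_1}\big|\|h\|_n^2-\|h\|^2\big|\le\Big(\sum_{j,l\ge0}\frac{U_{jl}^2}{(j+1)^2(l+1)^2}\Big)^{1/2}=O_p(n^{-1/2}).$$

For $f\in\mathcal S_s$, let $f^N$ be the sum of its first $N$ cosine terms. Then $f-f^N\in\mathcal S_1$ and $\|f-f^N\|\le CN^{-s}$. With probability approaching one, uniformly in $f$,

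$$\|f-D(w)f\|_n\le\|f-f^N\|_n+2\|f^N-D(w)f\|\le CN^{-s}+2\|f-D(w)f\|+O_p(n^{-1/4}).$$

Since $N\asymp\log n$, the result follows from (A.1) and Lemma 2(iii). ■

## B Supplementary lemmas and their proofs

Let $\hat\Gamma$, $\hat Q_x$, and $\hat Q_z$ be the sample means of $p^{\bar K}q^{\bar K\prime}$, $p^{\bar K}p^{\bar K\prime}$, and $q^{\bar K}q^{\bar K\prime}$. For a square integrable function $v$ of one observation, define

$$S_n(v)=\Big\|\frac1n\sum_i q^{\bar K}(z_i)v_i-\mathrm E\big(q^{\bar K}(z)v\big)\Big\|.$$

Also put

$$\Psi_n=\|\hat\Gamma-\mathrm E\hat\Gamma\|_F+\|\hat Q_x-I\|_F+\|\hat Q_z-I\|_F.$$

Computing variances gives $\mathrm ES_n(v)^2\le\zeta_{\bar K}^2\mathrm Ev^2/n$ and $\mathrm E\Psi_n\le3\zeta_{\bar K}^2/\sqrt n$.

**Lemma 1.** *Suppose Assumptions 1 and 2 hold. The event $\Psi_n\le\bar\rho/4$ has probability approaching one, and on it the following statements hold.*

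*(i) $\frac12\|h\|\le\|h\|_n\le2\|h\|$ for all $h\in V_{\bar K}$, and $\|\hat D_mv\|\le C\rho_m^{-1}\|v\|_n$ for all $v\in\mathbb R^n$ and $m\in\mathcal M_n$.*

*(ii) If $\mathrm E(v|z)=Tf$, then for all $m\in\mathcal M_n$,*

$$\|\hat D_mv-D_mf\|\le\frac C{\rho_m}\Big\{S_n(v)+\Psi_n\|D_mf\|+\frac{\Psi_n}{\rho_m}\|\Pi_KT(f-D_mf)\|\Big\}\le C\Big\{\frac{S_n(v)}{\rho_m}+\frac{\Psi_n\|f\|}{\rho_m^2}\Big\}.$$

*(iii) $\max_m\|\hat g_m-D_mg\|=O_p(\eta_n/\bar\rho)$.*

*(iv) Let $g^\circ$ be the orthogonal projection of $g$ onto $V_{\bar K}$. There is an $R_n=O_p(\|g-g^\circ\|)$ such that, for all $h\in V_{\bar K}$,*

$$\tfrac12\|g-h\|-R_n\le\|g-h\|_n\le2\|g-h\|+R_n.$$

*In (iii) and (iv), $g$ may depend on $n$ provided that $\|g\|$ is bounded.*

**Proof of Lemma 1:** The probability statement follows from Markov's inequality. The first claim in (i) follows from $\|\hat Q_x-I\|\le1/4$.

Let $\hat\Gamma_m$ and $\hat Q_m$ be the submatrices of $\hat\Gamma$ and $\hat Q_z$ for model $m$. The smallest singular value of $\hat\Gamma_m$ is at least $3\rho_m/4$, and the eigenvalues of $\hat Q_m$ lie in $[3/4,5/4]$. Put

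$$\hat A=(\hat\Gamma_m\hat Q_m^{-1}\hat\Gamma_m')^{-1},\qquad \hat B=\hat A\hat\Gamma_m\hat Q_m^{-1}.$$

Then $\|\hat A\|\le C\rho_m^{-2}$. Since $\hat B\hat Q_m\hat B'=\hat A$, we also have $\|\hat B\|\le C\rho_m^{-1}$. The coefficient vector of $\hat D_mv$ is $\hat B\hat\mu$, where $\hat\mu=n^{-1}\sum_iq^K(z_i)v_i$ has norm at most $C\|v\|_n$. This proves (i).

Let $\mu=\mathrm E\hat\mu$, let $\beta$ be the coefficient vector of $D_mf$, and put $\mu^\perp=\mu-\Gamma_m'\beta$. Then $\Gamma_m\mu^\perp=0$ and $\|\mu^\perp\|=\|\Pi_KT(f-D_mf)\|\le\|f\|$. Using $\hat B\hat\Gamma_m'=I$, we obtain

$$\hat B\hat\mu-\beta=\hat B\{\hat\mu-\mu-(\hat\Gamma_m-\Gamma_m)'\beta\}+\hat A(\hat\Gamma_m\hat Q_m^{-1}-\Gamma_m)\mu^\perp .$$

Since $\|\Gamma_m\|\le1$, we have $\|\hat\Gamma_m\hat Q_m^{-1}-\Gamma_m\|\le C\Psi_n$. This proves (ii), and taking $v=y$ gives (iii).

Part (iv) follows from (i) and the triangle inequality, with $R_n=\|g-g^\circ\|+\|g-g^\circ\|_n$. Markov's inequality gives the order of $R_n$. ■

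In Design C, call $F(\omega)=\sum_jf_j\omega^j$ the generating function of $f=\sum_jf_j\cos(jx)$. Let $\|F\|_*^2=\sum_j|f_j|^2$, which is the mean of $|F|^2$ on the unit circle. Define

$$M_j^2=\|(\omega-c)^j\|_*^2=\sum_{l=0}^j\binom jl^2c^{2l}.$$

**Lemma 2.** *In Design C, Assumption 1(ii) holds and $TV_J=W_J$. Moreover:*

*(i) $\|f\|\asymp\|F\|_*$, and the generating function of $D_Jf$ is the Taylor polynomial of $F$ at $c$ of degree $J-1$.*

*(ii) $M_J^2\ge\max\{1,(1+c)^{2J}/(J+1)\}$, and*

$$C^{-1}r^{-J}\le\rho_J^{-1}\le CM_Jr^{-J},\qquad\|p_{J+1}-D_Jp_{J+1}\|\ge C^{-1}M_J.$$

*(iii) Assumption 3 holds with $\nu_J=J$, $a=1$, and $\theta=\arcsin c$. With $C$ independent of $s$,*

$$\|f\|_{(s)}\le C2^s\Big(\sum_j(j+1)^{2s}f_j^2\Big)^{1/2}.$$

*The function (3.1) satisfies $\|g\|_{(s)}\le(As)^s$ for some $A$ and all $s\ge1$.*

**Proof of Lemma 2:** The density of $x$ is bounded above and away from zero. Hence $\|f\|\asymp\|F\|_*$, the cosines are complete, and $\zeta_J\le C\sqrt J$. Poisson's formula gives $\mathrm E(\cos(jx)|z)=\operatorname{Re}(c+re^{iz})^j$. Writing $\tilde f_j=F^{(j)}(c)/j!$, we find for real $f$ that

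$$Tf(z)=\operatorname{Re}F(c+re^{iz})=\sum_{j\ge0}\tilde f_jr^j\cos(jz). \tag{B.1}$$

This proves $TV_J=W_J$, $\rho_J>0$, and (i).

For (ii), the sequence $M_j$ is nondecreasing with $M_0=1$. The other lower bound on $M_J$ is the Cauchy–Schwarz inequality. By (B.1), $|\tilde f_j|\le\sqrt2\,r^{-j}\|Tf\|$. For $f\in V_J$ it follows that

$$\|f\|\le C\sum_{j<J}|\tilde f_j|M_j\le CM_Jr^{-J}\|Tf\|.$$

This is the upper bound on $\rho_J^{-1}$. Taking $F=(\omega-c)^{J-1}$ gives the lower bound.

The coefficient of $\cos(Jx)$ in $p_{J+1}$ is at least one in absolute value, because the distance from $\cos(Jx)$ to $V_J$ is at most one. By (i), the generating function of $p_{J+1}-D_Jp_{J+1}$ is this coefficient times $(\omega-c)^J$. This completes (ii).

For (iii), Assumption 3(i) follows from $M_J\le(1+c)^J$. On generating functions, $\mathcal N$ acts as $F\mapsto F+(\omega-c)F'$. The $j$th coefficient of $\mathcal Nf$ is therefore $(j+1)(f_j-cf_{j+1})$. For the inner product of $\|\cdot\|_*$,

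$$\langle\mathcal Nf,f\rangle_*=\sum_j(j+1)|f_j|^2-c\sum_j(j+1)f_{j+1}\bar f_j .$$

The second sum has modulus at most $\sum_j(j+\frac12)|f_j|^2$, which does not exceed the first sum. The expression is thus a positive multiple of a point in the closed disc with center $1$ and radius $c$. That disc lies in $\Sigma_{\arcsin c}$.

Finally, put $|f|_t^2=\sum_j(j+1)^{2t}|f_j|^2$. The formula for the coefficients gives $|\mathcal Nf|_t\le2|f|_{t+1}$ for $t\ge0$. Iterating this inequality on the partial sums of $f$ bounds $\|f\|_{(s)}$. The coefficients of (3.1) decay geometrically, so $|g|_s\le(Cs)^s$. ■

**Lemma 3.** *In Design G, Assumption 1(ii) holds and $TV_J=W_J$. Moreover:*

*(i) For any $a\in(1/2,1]$ and $\theta\in(0,\pi/2)$, Assumption 3 holds with $\nu_J=J(J-1)+\nu_1$ and $\nu_1$ sufficiently large.*

*(ii) $\|p_{J+1}-D_Jp_{J+1}\|\ge\exp(d\sqrt J/4)$ for all large $J$.*

**Proof of Lemma 3:** Polynomials are dense in $L^2(x)$, because $x$ has a finite moment generating function. For a polynomial $f$, the polynomial $F(\omega)=\mathrm Ef(\omega+u)$ has the same degree and leading coefficient. Thus $TV_J=W_J$, $\rho_J>0$, and $\Delta_J$ extracts the Legendre component of $F$ of degree $J-1$. Expanding $f(t+\cdot)$ in Hermite polynomials gives

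$$\mathrm E|f(t+u)|^2=\sum_j\frac{|F^{(j)}(t)|^2}{j!},\qquad\text{and hence}\qquad\|f\|^2=\sum_j\frac{\|F^{(j)}\|_{L^2(z)}^2}{j!}. \tag{B.2}$$

We first verify Assumption 3(i). Polynomials of degree less than $J$ satisfy $\|F'\|_{L^2(z)}\le CJ^2\|F\|_{L^2(z)}$ (Hille, Szegő, and Tamarkin, 1937). By (B.2), $\rho_J^{-1}\le\exp\{CJ\log(J+1)\}$.

For Legendre polynomials, $\sup_z\|q^J(z)\|=J$. Together with (B.2), this gives $\mathrm E(f(x)^2|z)\le J^2\|f\|^2$ for $f\in V_J$. Gaussian hypercontractivity (Janson, 1997, Chapter 5) gives $\mathrm E(f(x)^4|z)\le9^J\{\mathrm E(f(x)^2|z)\}^2$. Hence $\mathrm E\|p^J(x)\|^4\le9^JJ^6$. Since $2a>1$, Assumption 3(i) holds for large $b$.

We next verify Assumption 3(ii) for the inner product of $L^2(x)$. By Legendre's equation, $\mathcal N$ acts on $F$ as

$$F\mapsto\big((\omega^2-d^2)F'\big)'+\nu_1F.$$

Fix $t\in[-d,d]$. By (B.2), the polynomials $\chi_j=(\omega-t)^j/\sqrt{j!}$ correspond to an orthonormal system conditional on $z=t$. Direct differentiation shows that $\mathcal N$ sends $\chi_j$ to

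$$\{j(j+1)+\nu_1\}\chi_j+2tj^{3/2}\chi_{j-1}+(t^2-d^2)\sqrt{j(j-1)}\,\chi_{j-2}.$$

For $F=\sum_j\beta_j\chi_j$, the diagonal part of the conditional quadratic form is $\sum_j\{j(j+1)+\nu_1\}|\beta_j|^2$. The remainder has modulus at most $C\sum_j(j+1)^{3/2}|\beta_j|^2$, where $C$ depends only on $d$. For large $\nu_1$, the remainder is at most $\sin\theta$ times the diagonal part. The conditional form then lies in $\Sigma_\theta$ for every $t$, and so does its average over $t$. This proves (i).

For (ii), let $P_J$ be the monic Legendre polynomial of degree $J$ on $[-d,d]$. Let $h_J$ be the monic polynomial of degree $J$ with the smallest $L^2(x)$ norm. Then $p_{J+1}=\pm h_J/\|h_J\|$ and $T(h_J-D_Jh_J)=P_J$, so

$$\|p_{J+1}-D_Jp_{J+1}\|=\frac{\|T^{-1}P_J\|}{\|h_J\|}. \tag{B.3}$$

Consider the denominator. For $v>1$, completing the square shows that the density of $x$ is at most $\sqrt v\exp\{d^2/(2(v-1))\}$ times the $N(0,v)$ density. The monic Hermite polynomial of degree $J$ for $N(0,v)$ has squared norm $v^JJ!$ under that law. Taking $v=1+d/\sqrt{2J}$ gives

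$$\|h_J\|^2\le CJ!\exp\big(\sqrt2\,d\sqrt J\big). \tag{B.4}$$

For the numerator, put $l=\lfloor d\sqrt J\rfloor$. The polynomial $(l!/J!)P_J^{(J-l)}$ is the monic Gegenbauer polynomial on $[-d,d]$ of degree $l$ and parameter $\mu=J-l+1/2$ (Szegő, 1975, Section 4.7). Its zeros are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and squared off-diagonal entries

$$\frac{d^2j(j+2\mu-1)}{4(j+\mu)(j+\mu-1)}\le\frac{d^2l}{2\mu},\qquad1\le j<l.$$

These zeros therefore tend to zero uniformly. For any $d_1\in(0,d)$ and large $J$, the polynomial is at least $d_1^l$ on $[(d+d_1)/2,d]$. Keeping only the term $j=J-l$ in (B.2), we obtain

$$\|T^{-1}P_J\|^2\ge C^{-1}\frac{(J!)^2d_1^{2l}}{(l!)^2(J-l)!}\ge C^{-1}J!\,\frac{\{(J-l)d_1^2\}^l}{(l!)^2}.$$

By Stirling's formula, the logarithm of the last fraction is $\{2+2\log(d_1/d)+o(1)\}d\sqrt J$. Since $d_1$ can be taken arbitrarily close to $d$,

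$$\|T^{-1}P_J\|^2\ge J!\exp\{(2-o(1))d\sqrt J\}.$$

Combining this with (B.3) and (B.4) proves (ii), because $(2-\sqrt2)/2>1/4$. ■
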